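# TWIG: A Worker-Specific Momentum Algorithm Achieving Optimal Sample and Communication Complexities for Federated Learning with Unequal Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), $K$ worker nodes (WNs) minimize the average of their losses with the help of a server. The STEM algorithm of Khanduri et al. gives all WNs one momentum parameter and periodically overwrites their momentum directions with the average. We ask what this sharing costs, and what is optimal, when WN $k$ has its own gradient noise $\sigma_k$ and mean-squared smoothness $L_k$.

We determine the minimax error for non-convex FL up to absolute constants. The result covers every profile $(\sigma_k,L_k)_k$, every number of rounds $R\ge2$, and all individual budgets of at least $3R$ oracle calls. In particular, for initial gap $\Delta$ and small $\epsilon$, an $\epsilon$-stationary point costs
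$$\Theta\Big(\Big(\frac1K\sum_k\sqrt{\sigma_kL_k}\Big)^2\Delta\,\epsilon^{-3/2}\Big)$$
samples. One algorithm attains this bound together with the optimal number of rounds, by keeping a separate momentum at each WN. The lower bound holds for all randomized algorithms, even if they reuse samples and allocate them adaptively. Finally, we show that STEM can lose an arbitrarily large factor under every constant tuning, already with two WNs.

## 1 Introduction

In FL, a server node (SN) coordinates $K$ WNs, each of which samples only from its own distribution $\mathcal D^{(k)}$. Their task is
$$\min_{x}\ f(x):=\frac1K\sum_{k=1}^Kf^{(k)}(x),\qquad f^{(k)}(x):=\mathbb E_{\xi\sim\mathcal D^{(k)}}f^{(k)}(x;\xi),\tag{1}$$
where the losses are smooth and possibly non-convex.

Khanduri et al. [1] studied how to choose update directions, minibatch sizes and local updates for this problem. Their algorithm, STEM, reaches $\mathbb E\|\nabla f\|^2\le\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-3/2})$ samples and $\tilde{\mathcal O}(\epsilon^{-1})$ rounds. Its distinctive step is to average the momentum directions along with the models, so that the network effectively holds a single momentum.

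A momentum estimator has a natural memory: it should forget its past after the model has moved a distance of about $\sigma_k/L_k$. This distance can differ greatly between WNs. Noisy labels raise $\sigma_k$, for example, while large features raise $L_k$. This leads to our question.

> *When the WNs are unequal, should they share one momentum? What are the optimal sample and communication complexities?*

The answer involves four averages. Order the WNs so that $L_1\ge\dots\ge L_K>0$, and put
$$\bar\sigma=\frac1K\sum_k\sigma_k,\quad \bar L=\frac1K\sum_kL_k,\quad L_-=\frac1K\sum_{k\ge2}L_k,\quad H=\Big(\frac1K\sum_k\sqrt{\sigma_kL_k}\Big)^2 .$$

**Contributions.**

**1)** We propose Tracking With Individual Gains (TWIG). Each WN keeps a momentum that is never overwritten, and only WN 1 updates the model. For small $\epsilon$, TWIG needs $\mathcal O(H\Delta\epsilon^{-3/2})$ samples and $\mathcal O(1+L_-\Delta\epsilon^{-1})$ rounds, with no assumption on data heterogeneity.

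**2)** We prove a matching lower bound, which is the main result. It holds for each allocation of samples among the WNs and loses no factor depending on $K$ or on the profile.

**3)** We prove that STEM needs $\Omega(\bar\sigma\bar L\Delta\epsilon^{-3/2})$ samples, even with individually chosen minibatches. The ratio $\bar\sigma\bar L/H$ is at least one and is unbounded.

| Algorithm | Work | Samples, in units of $\Delta\epsilon^{-3/2}$ | Rounds, in units of $\Delta\epsilon^{-1}$ |
|---|---|---|---|
| Analysis with common constants | [7] | $\mathcal O(L_1\max_k\sigma_k)$ | $\mathcal O(L_1)$ |
| STEM, any constant tuning | this work | $\Omega(\bar\sigma\bar L)$ | – |
| TWIG | this work | $\mathcal O(H)$ | $\mathcal O(L_-)$ |
| Any algorithm | this work | $\Omega(H)$ | $\Omega(L_-)$ |

*Table 1: Leading terms as $\epsilon\to0$, with no similarity assumption on the local losses.*

**Related Works.** For a single oracle, SPIDER [2] attains the rate $\epsilon^{-3/2}$. The recursive momentum used in STEM and here is due to [3, 4]. Arjevani et al. [6] proved the matching bound $\Omega(\sigma L\Delta\epsilon^{-3/2})$, building on [5]. Recent extensions treat heavy tails [17] and persistent sample reuse [18].

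The closest FL result is that of Patel et al. [7]. They give an algorithm and nearly matching lower bounds for zero-respecting methods, with $\sigma$ and $L$ common to all WNs. Cheng et al. [8] use momentum to remove the heterogeneity assumption. Unequal smoothness is exploited in the finite-sum upper bounds of [10], and unequal computation speeds are studied in [11]. We know of no earlier characterization for general profiles $(\sigma_k,L_k)_k$.

Several ingredients are borrowed. Per-node momentum estimators with a common parameter appear in [9], and normalized steps in [2]. A single WN performs the local updates in [7, 12], and gradient sliding [13] evaluates the components of a sum at different frequencies. Our sample allocation is an analogue of Neyman's [14]. The lower bounds use hidden random vectors [5, 16], Bernoulli masking [6], and a chain split between two groups of WNs [15]. The new ingredient is a construction in which all WNs obstruct the same path simultaneously, each at its own length scale.

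**Notations.** We write $[K]=\{1,\dots,K\}$, $v_+=\max\{v,0\}$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

## 2 Preliminaries

All algorithms start at $0$, and $f(0)-\inf f\le\Delta$. We use the oracle assumptions of [1], with one pair of constants per WN.

**Assumption 1 (Mean-squared smoothness).** For all $k,x,y$,
$$\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(y;\xi)\|^2\le L_k^2\|x-y\|^2 .$$

**Assumption 2 (Unbiasedness and variance).** For all $k,x$,
$$\mathbb E\nabla f^{(k)}(x;\xi)=\nabla f^{(k)}(x),\qquad\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^2\le\sigma_k^2 .$$

By Jensen's inequality, $f^{(k)}$ is $L_k$-smooth and $f$ is $\bar L$-smooth. An instance has *heterogeneity at most $\zeta$* if $\|\nabla f^{(k)}(x)-\nabla f^{(j)}(x)\|\le\zeta$ for all $k,j,x$. We impose this only where stated.

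**Definition 2.1 ($\epsilon$-stationary point).** A random output $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.

**Definition 2.2 (Sample complexity).** In one *call*, WN $k$ chooses a point $x$ and either a fresh sample or one it used before. It receives $f^{(k)}(x;\xi)$ and $\nabla f^{(k)}(x;\xi)$. Samples are accessible only through calls. The sample complexity is the total number of calls.

**Definition 2.3 (Communication complexity).** In each *round*, every WN makes adaptive calls. These may depend on shared randomness, on everything observed by any WN in earlier rounds, and on its own observations in the current round. The output may depend on all observations. The communication complexity is the number of rounds.

Let $\mathcal E$ be the infimum, over algorithms with $R$ rounds and at most $N_k$ calls at WN $k$, of the worst-case value of $\mathbb E\|\nabla f(\hat x)\|^2$. The worst case is over instances of all dimensions. Define
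$$U=\frac{L_1}{KN_1}+\frac{L_-}{R},\qquad V=\frac1{K^2}\sum_k\frac{\sigma_k^2}{N_k},\qquad W=\frac1{K^2}\sum_k\frac{\sigma_kL_k}{N_k}.\tag{2}$$

## 3 The TWIG algorithm and the trade-off analysis

WN $k$ maintains an estimate $v^{(k)}$ of its own gradient. It moves the estimate from $x$ to $x'$ using $B$ fresh samples:
$$\mathsf M_k(v,x,x',B)=\frac1B\sum_{i=1}^B\Big[\nabla f^{(k)}(x';\xi_i)+(1-a_k)\big(v-\nabla f^{(k)}(x;\xi_i)\big)\Big].\tag{3}$$
The estimates are summed to form a direction, but the sum is never written back into them.

**Algorithm 1 (TWIG).**

1. **Input:** rounds $R\ge2$, sample sizes $n_k$, a factorization $n_1=bI$, and a path length $D$.
2. Set $T=(R-1)I$, $h=D/T$ and $\delta=Ih$. Set $a_1=\min\{1,L_1h/\sigma_1\}$ and $a_k=\min\{1,L_k\delta/\sigma_k\}$ for $k\ge2$. If $\sigma_k=0$, set $a_k=1$.
3. **Round 0:** Put $x_{-I}=x_0=0$. WN $k$ sets $v^{(k)}$ to the mean of $n_kR$ sample gradients at $0$. The SN sends $w=\sum_{k\ge2}v^{(k)}$ to WN 1.
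4. **Rounds $s=1,\dots,R-1$:**
   - WN 1 performs, for $t=(s-1)I,\dots,sI-1$ and with $0/0=0$,
   $$d_t=\frac{v^{(1)}+w}{K},\qquad x_{t+1}=x_t-h\frac{d_t}{\|d_t\|},\qquad v^{(1)}\leftarrow\mathsf M_1(v^{(1)},x_t,x_{t+1},b).$$
   - In parallel, each WN $k\ge2$ sets $v^{(k)}\leftarrow\mathsf M_k(v^{(k)},x_{(s-2)I},x_{(s-1)I},n_k)$.
   - The SN then broadcasts $x_{sI}$ and the new sum $w=\sum_{k\ge2}v^{(k)}$.
5. **Return** $\hat x=x_t$, with $t$ uniform on $\{0\le t<T:\|d_t\|\le2d_{\rm av}\}$, where $d_{\rm av}=\frac1T\sum_{t<T}\|d_t\|$.

### 3.1 Main results: convergence guarantees and optimality of TWIG

**Theorem 3.1.** Let $R\ge2$ and $N_k\ge3R$ for all $k$. Take $n_k=\lfloor N_k/(3R)\rfloor$, any factorization $n_1=bI$, and
$$U_I=\frac{L_1}{KIR}+\frac{L_-}R,\qquad D=\min\big\{(\Delta/U_I)^{1/2},\,(\Delta^2/W)^{1/3}\big\}.$$
Under Assumptions 1 and 2, TWIG makes at most $N_k$ calls at WN $k$ and satisfies
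$$\mathbb E\|\nabla f(\hat x)\|^2\le C\big(U_I\Delta+V+(W\Delta)^{2/3}\big).$$

**Theorem 3.2 (Minimax error).** For every $K$, every profile, every $\Delta>0$, every $R\ge2$ and all $N_k\ge3R$,
$$c\,\mathcal E\ \le\ \min\big\{\bar L\Delta,\ U\Delta+V+(W\Delta)^{2/3}\big\}\ \le\ C\,\mathcal E .$$

**Corollary 1 (Sample and communication complexities).** Fix a profile with $H>0$, a gap $\Delta$, and $\zeta>0$. The following hold for all sufficiently small $\epsilon$.

(i) TWIG finds an $\epsilon$-stationary point with $CH\Delta\epsilon^{-3/2}$ calls and $3+CL_-\Delta/\epsilon$ rounds.

(ii) Every algorithm needs $cH\Delta\epsilon^{-3/2}$ calls, even on instances of heterogeneity at most $\zeta$. This holds with unlimited communication and adaptive allocation of calls.

(iii) Without a heterogeneity bound, every algorithm with a finite call budget needs $cL_-\Delta/\epsilon$ rounds.

Only the threshold on $\epsilon$ depends on the fixed parameters. The proofs are in Appendices A and B.

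**Remark 1 (Minibatches and momenta).** For a given total number of samples, $W$ is minimized by $N_k\propto\sqrt{\sigma_kL_k}$. The *product* of $\sigma_k$ and $L_k$ thus sets a WN's minibatch, while their *ratio* sets its momentum. By Cauchy–Schwarz, $H\le\bar\sigma\bar L$, with equality exactly when all ratios $\sigma_k/L_k$ agree.

**Remark 2 (Local updates).** The terms $V$ and $W$ do not depend on how $n_1$ is split into $b$ and $I$. This is the counterpart of the trade-off curve in [1]. Increasing $I$ reduces $U_I$ appreciably until $I\approx L_1/(KL_-)$. In particular, $I=1$ is already optimal up to constants unless one WN holds more than half of $\sum_kL_k$.

**Remark 3 (Idea of the lower bound).** The chain in [6] has a single link length $r$. On it, WN $k$ can contribute noise of order at most $\min\{\sigma_k,rL_k\}$. The natural adaptation therefore gives only the coefficient
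$$\sup_r\frac1r\Big(\frac1K\sum_k\min\{\sigma_k,rL_k\}\Big)^2.$$
For $\sigma_k=2^k$ and $L_k=2^{-k}$ this is at most $16/K^2$, whereas $H=1$.

Our construction instead has a clock coordinate, along which WN $k$ hides a new vector at intervals of about $\sigma_k/L_k$. A noiseless chain can advance only when most of the vectors guarding its current position have been found. The WNs' costs then add up, while the decrease of $f$ along the clock is paid once.

**Remark 4 (Data heterogeneity).** The condition $\zeta>0$ in Corollary 1(ii) is necessary. Suppose all $f^{(k)}$ coincide, and let WN $i$ have the least noise, $\sigma_i>0$. Use one estimator,
$$v\leftarrow a\,g^{(i)}(x')+(1-a)\big(v+g^{(K)}(x')-g^{(K)}(x)\big),$$
where $g^{(k)}$ is a minibatch gradient of WN $k$. Initialize it at WN $i$ and communicate at each step. Appendix A then applies as for one WN with constants $(\sigma_i,L_K)$. Conversely, a hard instance with these constants can be copied to all WNs. So at $\zeta=0$ the optimal coefficient is $(\min_k\sigma_k)(\min_kL_k)$.

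### 3.2 The case of a shared momentum: STEM

We allow STEM any constant stepsize $\eta$, common momentum $a\in[0,1]$, averaging period $I$, initial batches, and individual minibatches $b_k$. Each WN steps by $-\eta d_t^{(k)}$ and updates $d_t^{(k)}$ by (3) with $a_k=a$. Every $I$ steps, models and directions are replaced by their averages. The output is uniform among the averaged iterates $\bar x_1=0,\dots,\bar x_T$.

This includes the tuning in [1, Theorem 3.1], whose stepsize equals $1/(16LI)$ throughout the horizon $T=I^3b^2K^2$.

**Theorem 3.3.** Fix $\Delta$ and a profile with all $\sigma_k>0$. For all sufficiently small $\epsilon$, any such tuning that is $\epsilon$-stationary on every instance satisfies
$$T\sum_kb_k\ \ge\ c\,\bar\sigma\bar L\Delta\,\epsilon^{-3/2}.$$

The proof is in Appendix C. Simply giving STEM individual parameters $a_k$ introduces a bias. With $I=1$ and no noise, a fixed point has $\bar d=0$, and (3) then gives $\sum_ka_k\nabla f^{(k)}(x)=0$. This is stationarity for the wrong objective, and it is why TWIG never overwrites the estimates.

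## 4 Examples

We report no experiments. Two profiles illustrate the size of the effect.

**Two WNs.** Let $(\sigma_1,L_1)=(\rho,1)$ and $(\sigma_2,L_2)=(1,\rho)$, with $0<\rho<1$. Then $H=\rho$ and $L_-=\rho/2$, while $\bar\sigma\bar L\ge1/4$. STEM uses $\Omega(1/\rho)$ times the optimal number of samples.

**Two outliers.** Let all constants equal one, except $L_1=K^2$ and $\sigma_2=K^2$. Then $H\le9$ and $L_-\le1$, so the outliers change the leading complexities by at most a constant factor. The coefficient for STEM is at least of order $K^2$, and an analysis with common constants gives $K^4$.

## 5 Conclusion

With unequal WNs, the optimal method keeps the momenta separate, allocates samples in proportion to $\sqrt{\sigma_kL_k}$, and needs local updates at only one WN. Sharing the momentum as in STEM costs a factor of order at least $\bar\sigma\bar L/H$.

TWIG requires the constants to be known, and the lower bounds use high dimension. We have not determined the minimax error for budgets $N_k\ll R$, or the number of rounds needed by unequal WNs under a finite heterogeneity bound.

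## References

[1] P. Khanduri, P. Sharma, H. Yang, M. Hong, J. Liu, K. Rajawat, P. K. Varshney. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. arXiv:2106.10435.

[2] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[3] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[4] Q. Tran-Dinh, N. H. Pham, D. T. Phan, L. M. Nguyen. Hybrid stochastic gradient descent algorithms for stochastic nonconvex optimization. Preprint, 2019.

[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[6] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

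[7] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[8] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. arXiv:2306.16504.

[9] R. Xin, U. A. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. ICML, 2021.

[10] A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. TMLR, 2023.

[11] Z. Tovmasyan, A. Maranjyan, P. Richtárik. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871.

[12] T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.

[13] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

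[14] J. Neyman. On the two different aspects of the representative method. J. Roy. Statist. Soc., 1934.

[15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[16] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[17] A. Fradin, A. Sadiev, L. Condat, P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.

[18] Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

# Appendix

Appendix A analyzes TWIG. Appendix B proves the lower bounds for all algorithms. Appendix C treats STEM.

## A Proofs of Convergence Guarantees for TWIG

### A.1 Preliminary lemma

**Lemma A.1 (Gradient error).** Let $E_t=\|d_t-\nabla f(x_t)\|$. Then
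$$\mathbb E E_t^2\le12V+96WD+8L_-^2\delta^2.$$

*Proof.* Let $e^{(k)}$ be $v^{(k)}$ minus the gradient of $f^{(k)}$ at the point to which $v^{(k)}$ was last moved. Write $Z(x)=\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)$.

Update (3) multiplies $e^{(k)}$ by $1-a_k$ and adds the minibatch mean of
$$a_kZ(x')+(1-a_k)\big(Z(x')-Z(x)\big).$$
Here $\|x'-x\|\le\ell$, with $(\ell,B)=(h,b)$ for WN 1 and $(\ell,B)=(\delta,n_k)$ otherwise. In both cases $\ell/B=\delta/n_k$. Given the past, the added term has mean zero and second moment at most $2(a_k^2\sigma_k^2+L_k^2\ell^2)/B$.

If $a_k=L_k\ell/\sigma_k<1$, then $\sum_{i\ge0}(1-a_k)^{2i}\le1/a_k$ gives, at all times,
$$\mathbb E\|e^{(k)}\|^2\le\frac{\sigma_k^2}{n_kR}+\frac{4\sigma_kL_k\delta}{n_k}.\tag{4}$$
If $a_k=1$, the error after an update has second moment at most $\sigma_k^2/B\le\sigma_kL_k\ell/B$, so (4) still holds.

Order all minibatches by round, then by WN, then by local step. Each $e^{(k)}$ is a combination, with deterministic coefficients, of martingale differences in this common order. Different WNs use different terms, so their errors are orthogonal in $L^2$.

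Since $n_k\ge N_k/(6R)$ and $\delta\le2D/R$, the average of the errors entering $d_t$ has second moment at most $6V+48WD$.

In round $s$, the estimates in $w$ refer to $x_{(s-2)I}$, which is within $2\delta$ of $x_t$. This adds a vector of norm at most $2L_-\delta$. The inequality $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$ finishes the proof. ∎

### A.2 Proof of Theorem 3.1

WN $k$ makes $n_kR+2n_k(R-1)\le N_k$ calls. By smoothness,
$$f(x_{t+1})\le f(x_t)-h\|d_t\|+hE_t+\bar Lh^2/2 .$$
Summing over $t$ shows that every run satisfies
$$d_{\rm av}\le\frac\Delta D+\frac{\bar Lh}2+\frac1T\sum_tE_t .$$
At least $T/2$ indices are eligible for the output. Hence
$$\mathbb E\|\nabla f(\hat x)\|^2\le8\,\mathbb Ed_{\rm av}^2+\frac4T\sum_t\mathbb EE_t^2\le\frac{24\Delta^2}{D^2}+6\bar L^2h^2+\frac{28}T\sum_t\mathbb EE_t^2 .$$
Both $\bar Lh$ and $L_-\delta$ are at most $2U_ID$. By Lemma A.1, the right side is at most
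$$C\big(\Delta^2/D^2+U_I^2D^2+WD+V\big).$$
Substituting the value of $D$ proves the theorem. ∎

## B Proofs of the Lower Bounds

### B.1 Preliminary lemmas

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\Gamma(v)=\int_v^\infty\chi$.

Our functions have blocks of variables $z_1,\dots,z_M\in\mathbb R^m$. They depend on independent, uniformly random unit vectors $u_1,\dots,u_M\in\mathbb R^m$. We call $n\in[M]$ a *link* and set
$$S_n=\chi(16\|z_n-u_n\|^2)\ \ (n\in[M]),\qquad S_n=1\ \ (n\le0),\qquad S_n=0\ \ (n>M).$$

**Lemma B.1.** If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $z$ is independent of $u$, then $\mathbb P(\|z-u\|\le1/2)\le2/m$.

*Proof.* The event forces $z\ne0$ and $\langle u,z/\|z\|\rangle^2\ge3/4$. This square has mean $1/m$, so Markov's inequality applies. ∎

**Lemma B.2.** Let $\|u\|=1$ and $\nu\ge0$, and suppose that
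$$\big\|\nu(z-u)+\nabla_z(\|z\|-1)_+^2\big\|<1/20 .$$
Then $\|z-u\|\le3$. If also $\|z-u\|>1/4$, then $\nu<1/5$.

*Proof.* The two summands have nonnegative inner product, because $\langle z,z-u\rangle\ge0$ when $\|z\|\ge1$. So each has norm below $1/20$, which gives both claims. ∎

**Ideal runs.** We compare the real run of an algorithm with an *ideal run*, which uses the same randomness but answers calls using only the hidden vectors revealed so far.

A query or output is *lucky* if, for some hidden vector $u$ not yet revealed to the caller, its corresponding block lies within $\|u\|/2$ of $u$. In each construction below, the two runs agree until the first lucky point. In the ideal run, each point is independent of the vectors not revealed to its caller.

The number of calls is bounded. By Lemma B.1 and a union bound, we can therefore choose $m$ so that a lucky point occurs with probability at most $1/4$. A lower bound on the error averaged over the hidden vectors then holds for some fixed choice of them.

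### B.2 The terms $U$ and $V$

**Lemma B.3.** For all $R,N_k\ge1$, we have $\mathcal E\ge cU\Delta$.

*Proof.* Let $G=\sum_{n\in[M]}G_n$, where
$$G_n=(\|z_n\|-1)_+^2-S_{n-1}\Gamma(\|z_n-u_n\|^2/9).$$
Each block occurs in at most two terms. Hence any partial sum has a $C_G$-Lipschitz gradient, with $C_G$ absolute. Also $G(0)-\inf G\le2M$.

Suppose $S_M<1$, and take the first $n$ with $S_n<1$. The block $\nabla_{z_n}G$ has the form in Lemma B.2, with $\nu\ge\frac29\chi(\|z_n-u_n\|^2/9)$ and $\|z_n-u_n\|>1/4$. Since $2/9>1/5$, it follows that $\|\nabla G\|\ge1/20$.

We use noiseless instances with $f(x)=\gamma\ell\,G(x/\ell)$ and $2M\gamma\ell=\Delta$. If the ideal run never reveals $u_M$, the expected error is at least $\gamma^2/800$.

*Rounds.* Let $K\ge2$, and split the WNs by the parity of their index. The sums $\Sigma_0,\Sigma_1$ of $L_k$ over the two groups are both at least $KL_-/2$. Give WN $k$ of parity $i$ the loss
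$$\gamma\ell\,\frac{KL_k}{\Sigma_i}\sum_{n\equiv i\ (\mathrm{mod}\ 2)}G_n(x/\ell),\qquad\ell=\frac{2C_G\gamma}{L_-},\quad M=R+1 .$$
This loss is $L_k$-smooth.

In the $j$-th round, reveal $u_1,\dots,u_{j-1}$ to everyone, and reveal $u_j$ to the group holding $G_j$. Answer calls with $S_n$ replaced by $0$ whenever $u_n$ is not revealed to the caller. Every later term of the caller then reduces to $(\|z_n\|-1)_+^2$.

These answers use only revealed vectors and are correct at points that are not lucky. The vector $u_M$ is never revealed, and $\gamma^2=L_-\Delta/(4C_G(R+1))$.

*Calls of WN 1.* Give WN 1 the loss $K\gamma\ell G(x/\ell)$ and all other WNs the zero loss. Take $\ell=KC_G\gamma/L_1$ and $M=N_1+1$. Reveal $u_j$ at the $j$-th call of WN 1, and answer as above. Now $\gamma^2=L_1\Delta/(2KC_G(N_1+1))$.

The larger of the two bounds is at least $cU\Delta$. ∎

**Lemma B.4.** $\mathcal E\ge\frac18\min\{\bar L\Delta,V\}$.

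*Proof.* Assume $V>0$, and let $\gamma^2=\frac14\min\{\bar L\Delta,V\}$. On $\mathbb R$, take
$$f^{(k)}(x;\xi)=\frac{L_k}2x^2-\xi x,\qquad\xi\sim\mathcal N(\pm\mu_k,\sigma_k^2),\qquad\mu_k=\frac{\gamma\sigma_k^2}{KN_kV},$$
with one unknown sign common to all WNs. Then $f'(x)=\bar Lx\mp\gamma$, and the gap is $\gamma^2/(2\bar L)\le\Delta$.

The two laws of all available samples have Kullback–Leibler divergence $2\gamma^2/V\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(\bar Lx-\gamma)^2+(\bar Lx+\gamma)^2\ge2\gamma^2$, the two expected errors sum to at least $\gamma^2$. ∎

### B.3 The hard function for the term $W$

Let $A\subseteq[K]$, and let $q_k>0$ for $k\in A$ be weights summing to one. Let $M$ and $r_k$ be powers of two with $r_*\le r_k\le M$. The absolute constant $r_*\ge32$ is fixed below. The variable is $x=(\tau,y,z)$, with a *clock* $\tau\in\mathbb R$ and one block $y_k\in\mathbb R^m$ for each $k\in A$.

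**Gates.** For each $k\in A$, divide $(0,M]$ into intervals of length $r_k$, called the *gates* of WN $k$. A gate $\alpha$ of WN $k$ has a center $c_\alpha$, weight $q_k$, and an independent hidden vector $\theta_\alpha$, uniform on the sphere of radius $\sqrt{q_k}$. It *guards* the $r_k/2$ links in $(c_\alpha-r_k/4,\,c_\alpha+r_k/4]$. In sums over gates, $k$ denotes the owner of $\alpha$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-3/8,3/8]$ and has compact support in $(-1/2,1/2)$. Define
$$\psi_\alpha(x)=\varphi\Big(\frac{\tau-c_\alpha}{r_k}\Big)\,\chi\Big(\frac{\|y_k\|}{r_k}\Big)\,\langle\theta_\alpha,y_k\rangle ,$$
$$Y_n(y)=\sum_{\alpha\text{ guards }n}q_k\Big(1-\chi\Big(\frac{32\|y_k-\theta_\alpha\|^2}{q_k}\Big)\Big),\qquad O_n=\chi\Big(\frac{|\tau-n|}2\Big)\,\chi(8Y_n).$$
The factor $O_n$ opens link $n$ when the clock is near $n$ and $y$ matches most of its guards.

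Let $S(\cdot)$ be the piecewise linear interpolation of $(S_n)_{n\in\mathbb Z}$. For an absolute constant $\kappa$, set
$$\begin{aligned}P(x)={}&\frac12\|y\|^2+\kappa\int_0^\tau(1-2S(v))\,dv+\sum_{n=1}^M\Big[(\|z_n\|-1)_+^2-\Gamma(8\|z_n-u_n\|^2)\Big]\\&-\sum_{n=1}^MO_n\,(S_{n-1}+S_{n+1})\,\Gamma(\|z_n-u_n\|^2/9),\end{aligned}\tag{5}$$
and $F=P-\sum_\alpha\psi_\alpha$. We call the terms in the last sum of (5) the *driving terms*.

**Lemma B.5.** There are absolute constants $r_*,\kappa,C_1$ such that:

(i) If $\|\nabla F(x)\|<1/20$, then $\|z_M-u_M\|<1/2$.

(ii) $\nabla P$ is $C_1$-Lipschitz, and $F(0)-\inf F\le C_1M$.

(iii) $\|\nabla\psi_\alpha\|\le C_1\sqrt{q_k}$, and $\nabla\psi_\alpha$ is $(C_1\sqrt{q_k}/r_k)$-Lipschitz.

*Proof.* The function $\psi_\alpha/(r_k\sqrt{q_k})$, written in the variables $((\tau-c_\alpha)/r_k,\,y_k/r_k)$, has first and second derivatives bounded by absolute constants. This gives (iii).

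Each link has at most one guard per WN. The $k$-th block of $\nabla Y_n$ has norm at most $C\sqrt{q_k}$, and $\nabla^2Y_n$ is block diagonal with blocks of norm at most $C$. Since $\sum_kq_k=1$, both derivatives have norm at most $C$.

Near any point, at most nine driving terms are nonzero. Their sum therefore has value, gradient and Hessian bounded by absolute constants. None of these bounds depends on $r_*$ or $\kappa$.

*Proof of (i).* Suppose $\|\nabla F(x)\|<1/20$.

*Step 1: the links near the clock are open.* The $y$-gradient of $F-\frac12\|y\|^2$ has norm at most an absolute constant $C_0$. Thus $\|y\|\le C_0+1$. Choose $r_*>C_0+1$, so that every factor $\chi(\|y_k\|/r_k)$ equals one near $x$. Put
$$y_k^*=\sum_{\alpha\text{ of WN }k}\varphi\big((\tau-c_\alpha)/r_k\big)\,\theta_\alpha .$$

If $\alpha$ guards $n$ and $|\tau-n|\le4$, then $|\tau-c_\alpha|\le3r_k/8$, so $y_k^*=\theta_\alpha$. As $\chi$ is nonincreasing, each driving term contributes a nonnegative multiple of $y_k-y_k^*$ to $\nabla_{y_k}F$. Therefore
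$$\nabla_{y_k}F=(1+\mu_k)(y_k-y_k^*),\qquad\mu_k\ge0,$$
and $\|y-y^*\|<1/20$.

Since $1-\chi(v)\le v$ for $v\ge0$, every link with $|\tau-n|\le2$ has $8Y_n\le256\|y-y^*\|^2<1$. Hence $O_n=1$ for these links.

*Step 2: the states of the links.* For $n\in[M]$, put $\omega_n(\tau)=\int_0^\tau(1-|v-n|)_+\,dv\in[0,1]$. The coefficient of $S_n$ in the integral term of (5) is $-2\kappa\omega_n(\tau)\le0$. Its other coefficients in $F$ are nonpositive too. Hence $\nabla_{z_n}F$ has the form in Lemma B.2, with
$$\nu\ge16\,\chi(8\|z_n-u_n\|^2)+\tfrac29\,O_n(S_{n-1}+S_{n+1})\,\chi(\|z_n-u_n\|^2/9).$$

If $S_n<1$, that lemma gives $\nu<1/5$ and $\|z_n-u_n\|\le3$. This has two consequences.

- Every $S_n$ is $0$ or $1$, since $0<S_n<1$ would give $\nu\ge16$.
- No link $n$ with $|\tau-n|\le2$ has $S_n=0$ and a neighbor of value $1$, since this would give $\nu\ge2/9$.

*Step 3: the clock is at the end.* We have
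$$\Big|\partial_\tau\sum_\alpha\psi_\alpha\Big|\le C\sum_k\sqrt{q_k}\,\|y_k\|\le C(C_0+1).$$
So all terms of $F$ other than the integral contribute at most an absolute constant $C_0'$ to $|\partial_\tau F|$. Choose $\kappa=C_0'+1$.

The integral contributes $\kappa(1-2S(\tau))$, so $S(\tau)\notin\{0,1\}$. For $n=\lfloor\tau\rfloor$ we thus have $\{S_n,S_{n+1}\}=\{0,1\}$. By Step 2, the index with value $0$ is not in $[M]$, so it exceeds $M$. The index with value $1$ must then be $M$, which proves (i).

*Proof of (ii).* The first sum in (5) is separable over blocks, and each summand has a $C$-Lipschitz gradient. The integral term has partial derivatives $\kappa(1-2S(\tau))$ and $-2\kappa\omega_n(\tau)\nabla S_n$. Together these form a $C\kappa$-Lipschitz map, because $S(\tau)$ involves at most two blocks and
$$\sum_n|\omega_n(\tau)-\omega_n(\tau')|\le|\tau-\tau'| .$$
The driving terms were bounded above. Hence $\nabla P$ is $C_1$-Lipschitz.

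Finally, $F(0)\le0$. We have $\frac12\|y\|^2-\sum_\alpha\psi_\alpha\ge\frac12\|y\|^2-\|y\|\ge-\frac12$. The integral term is at least $-\kappa(M+1)$, and the remaining terms sum to at least $-CM$. ∎

### B.4 The cost of opening the chain

**Lemma B.6.** There are absolute constants $C_*\ge1\ge c_*>0$ with the following property. Let $\gamma>0$, and let $0<\lambda_k\le L_k$ for $k\in[K]$ have mean $\bar\lambda$. Let $(q_k)_{k\in A}$ be positive weights summing to one, such that for all $k\in A$,
$$\frac{C_*\gamma}{\bar\lambda}\le\frac{\sigma_k}{L_k}\le\frac{\Delta}{C_*\gamma},\qquad C_*K\gamma\sqrt{q_k}\le\sigma_k .\tag{6}$$
Consider an algorithm with unlimited communication and a bounded number of calls. Suppose its possibly random numbers $Q_k$ of calls at the WNs always satisfy
$$\sum_{k\in A}\frac{Q_kq_k^2}{\sigma_kL_k}\le\frac{c_*\Delta}{K^2\gamma^3}.\tag{7}$$
Then $\mathbb E\|\nabla f(\hat x)\|^2\ge\gamma^2/800$ on some instance. If all $\lambda_k$ are equal, this instance has heterogeneity at most $C_*K\gamma$.

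*Proof.* **The instance.** Put
$$\ell=\frac{2C_1\gamma}{\bar\lambda},\qquad p_k=\frac{C_1^2K^2\gamma^2q_k}{\sigma_k^2}.$$
Let $r_k$ be the power of two with $4\sigma_k/L_k\le r_k\ell<8\sigma_k/L_k$. Let $M$ be the largest power of two with $C_1M\gamma\ell\le\Delta$. For large enough $C_*$, (6) ensures $p_k\le1$ and $r_*\le r_k\le M$.

A sample of WN $k\in A$ consists of independent Bernoulli$(p_k)$ bits $\xi_\alpha$, one for each of its gates. Define
$$f^{(k)}(x;\xi)=\gamma\ell\Big[\frac{\lambda_k}{\bar\lambda}P(x/\ell)-\frac K{p_k}\sum_{\alpha\text{ of WN }k}\xi_\alpha\psi_\alpha(x/\ell)\Big],$$
omitting the second term for $k\notin A$. Then $f(x)=\gamma\ell F(x/\ell)$, whose gap is at most $\Delta$.

At most one gate of WN $k$ is active at any point. Its gradient variance is therefore at most $C_1^2K^2\gamma^2q_k/p_k=\sigma_k^2$.

At two points $x,x'$, at most two of its gates are active. By Minkowski's inequality and Lemma B.5, the root mean square difference of the sample gradients is at most
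$$\Big(\frac{\lambda_k}2+\frac{2\sigma_k}{r_k\ell}\Big)\|x-x'\|\le L_k\|x-x'\| .$$
Thus Assumptions 1 and 2 hold. If the $\lambda_k$ are equal, $P$ cancels in differences of local losses, and the heterogeneity is at most $2C_1K\gamma$.

**The ideal run.** We work in the unscaled variables. Suppose $u_1,\dots,u_j$ have been revealed, and WN $k$ calls the oracle at $(\tau,y,z)$.

1. If $\tau$ lies in a gate $\alpha$ of WN $k$, read the bit $\xi_\alpha$ of the chosen sample. If it is $1$, reveal $\theta_\alpha$.
2. If $j<M$ and the unrevealed guards of link $j+1$ have total weight at most $1/4$, reveal $u_{j+1}$.
3. Answer using the formula for the sample loss, with one change. For every vector that was unrevealed before this call, replace the corresponding factors $S_n$, $\Gamma(8\|z_n-u_n\|^2)$ and $\chi(32\|y_{k'}-\theta_{\alpha'}\|^2/q_{k'})$ by zero.

At a point that is not lucky, the replaced factors vanish in a neighborhood. The returned value and gradient are then correct.

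The answer uses only revealed vectors. Driving terms with $n\ge j+2$ vanish, because $S_{n-1}=S_{n+1}=0$. The driving term $j+1$ vanishes unless step 2 revealed $u_{j+1}$, because otherwise $Y_{j+1}>1/4$ and $O_{j+1}=0$. The term $\psi_\alpha$ occurs only if its bit is $1$, in which case $\theta_\alpha$ is revealed.

**Counting.** Give a gate of WN $k$ the *mass* $q_kr_k$. The total mass of all gates is $M$.

If $u_M$ is revealed, every link has unrevealed guards of total weight at most $1/4$. Summing over the links gives
$$\sum_{\alpha\text{ unrevealed}}q_k\frac{r_k}2\le\frac M4 .$$
So the revealed mass is at least $M/2$.

A call at WN $k$ reveals a new gate with conditional probability at most $p_k$. Indeed, a bit that was read before reveals nothing new, and an unread bit is independent of the history. This argument covers reused samples.

By (7) and the maximality of $M$, the expected revealed mass is at most
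$$\mathbb E\sum_{k\in A}Q_kp_kq_kr_k\le\frac{8C_1^2K^2\gamma^2}{\ell}\,\mathbb E\sum_{k\in A}\frac{Q_kq_k^2}{\sigma_kL_k}\le\frac{8C_1^2c_*\Delta}{\gamma\ell}\le16C_1^3c_*M .$$
Choose $c_*$ so that this is at most $M/8$. By Markov's inequality, $u_M$ is revealed with probability at most $1/4$.

With probability at least $1/2$, therefore, $u_M$ stays hidden and no point is lucky. On this event, Lemma B.5(i) gives $\|\nabla f(\hat x)\|\ge\gamma/20$. ∎

### B.5 Proof of Theorem 3.2

**Upper bound.** Take $b=1$ in Theorem 3.1. Then $IR\ge N_1/6$, so $U_I\le6U$. Alternatively, output $0$, for which $\|\nabla f(0)\|^2\le2\bar L\Delta$.

**Lower bound.** Put $\gamma^3=c_*W\Delta/2$. If $\gamma^2\le6C_*(U\Delta+V)$, Lemmas B.3 and B.4 already give the result. Assume the opposite. Since $\gamma/W\le\Delta/\gamma^2$, we have
$$C_*\gamma U\le W/6,\qquad C_*\gamma V/\Delta\le W/6.\tag{8}$$

Let $W_k=\sigma_kL_k/(K^2N_k)$, so that $W=\sum_kW_k$. We will use $L_k\le K\bar L$ and $\sum_kL_k/(KN_k)\le U$. Discard the WNs with $\sigma_k=0$, and those of the following three types.

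- If $\sigma_k/L_k<C_*\gamma/\bar L$, then $W_k\le C_*\gamma L_k/(KN_k)$. These terms sum to at most $C_*\gamma U$.
- If $\sigma_k/L_k>\Delta/(C_*\gamma)$, then $W_k\le C_*\gamma\sigma_k^2/(\Delta K^2N_k)$. These terms sum to at most $C_*\gamma V/\Delta$.
- If $\sigma_k^2<2C_*^2K^2\gamma^2W_k/W$, then $\sigma_k<2C_*^2\gamma^2L_k/(N_kW)$. Hence $W_k\le\frac{2C_*^2\gamma^2}{W}\big(\frac{L_k}{KN_k}\big)^2$. These terms sum to at most $2(C_*\gamma U)^2/W$.

By (8), the remaining set $A$ has $W_A:=\sum_{k\in A}W_k\ge W/2$.

Take $\lambda_k=L_k$ and $q_k=W_k/W_A\le2W_k/W$. Then (6) holds by the definition of $A$. Condition (7) holds because
$$\sum_{k\in A}\frac{N_kq_k^2}{\sigma_kL_k}=\frac1{K^2W_A}\le\frac2{K^2W}=\frac{c_*\Delta}{K^2\gamma^3}.$$
Lemma B.6 gives $\mathcal E\ge\gamma^2/800$. In the present case this is at least $c\,(U\Delta+V+(W\Delta)^{2/3})$. ∎

### B.6 Proof of Corollary 1

(i) For a large absolute constant $C$, take $R=2+\lceil CL_-\Delta/\epsilon\rceil$ and
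$$N_k=3R+\Big\lceil\frac CK\Big(\frac{\sqrt{\sigma_kL_kH}\,\Delta}{\epsilon^{3/2}}+\frac{\sigma_k\bar\sigma}{\epsilon}+\frac{L_k\Delta}{\epsilon}\Big)\Big\rceil .$$
Then $U\Delta\le2\epsilon/C$, $V\le\epsilon/C$ and $W\Delta\le\epsilon^{3/2}/C$. Theorem 3.1 with $b=1$ gives $\epsilon$-stationarity. The total budget is $CH\Delta\epsilon^{-3/2}$ plus terms of order $\epsilon^{-1}$, which are smaller for small $\epsilon$.

(ii) Apply Lemma B.6 with
$$\gamma^2=1600\epsilon,\qquad\lambda_k=L_K,\qquad A=\{k:\sigma_k>0\},\qquad q_k=\frac{\sqrt{\sigma_kL_k}}{K\sqrt H}.$$
For small $\epsilon$, (6) holds and $C_*K\gamma\le\zeta$. Since $q_k^2/(\sigma_kL_k)=1/(K^2H)$, condition (7) follows from $\sum_kQ_k\le c_*H\Delta/\gamma^3$, however the calls are allocated. The error is then at least $2\epsilon$.

(iii) This follows from Lemma B.3. ∎

## C Proof of the Lower Bound for STEM

We prove Theorem 3.3. Let $n=\sum_kb_k$ and $\mu=L_K/4$. In all instances below, the WNs have the same expected loss.

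**Step 1: the stepsize.** On a noiseless one-dimensional quadratic with curvature $L_K$ and gap $\Delta$, STEM is gradient descent. If $\eta\ge2/L_K$, every iterate has squared gradient at least $2L_K\Delta>\epsilon$. Hence $\beta:=\eta\mu<1/2$.

Put $g^2=\min\{\Delta/(2\eta T),\mu\Delta\}$ and $h=\eta g$. Let $\Phi$ have derivative $-g$ up to $hT$, after which the derivative rises at rate $\mu$ until it reaches zero. The function
$$f(\tau,y)=\Phi(\tau)+\mu y^2/2$$
has gap $\eta g^2T+g^2/(2\mu)\le\Delta$.

Without noise, all $T$ iterates have squared gradient $g^2$. Thus $g^2\le\epsilon<\mu\Delta$, which forces $g^2=\Delta/(2\eta T)$. Consequently,
$$h\le\frac{2\sqrt\epsilon}{L_K},\qquad hT\ge\frac{\Delta}{2\sqrt\epsilon},\qquad\beta T\ge\frac{\mu\Delta}{2\epsilon}\ge8.\tag{9}$$

**Step 2: the noise.** Give WN $k$ the sample loss
$$f(\tau,y)+\frac{\sigma_k}2\xi_0y+c_0L_kh^2\Big[\cos^2\Big(\frac{\pi\tau}{2h}\Big)\sin\Big(\frac yh+\xi_1\Big)+\sin^2\Big(\frac{\pi\tau}{2h}\Big)\sin\Big(\frac yh+\xi_2\Big)\Big].$$
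Here $\xi_0$ is a uniform sign and $\xi_1,\xi_2$ are uniform on $[0,2\pi]$, all independent.

Choose the absolute constant $c_0$ so that the last term has gradient norm at most $L_kh/2$ and Hessian norm at most $L_k/2$. By (9), $L_kh\le\sigma_k$ for small $\epsilon$. Both assumptions therefore hold.

The $\tau$-derivative of the noise vanishes for $\tau\in h\mathbb Z$. By induction, every WN has $\tau_t=(t-1)h$.

Let $G_t=\mu\bar y_t$, and let $e_t$ be the $y$-component of $\bar d_t$ minus $G_t$. Synchronization preserves averages, and $\partial_yf$ is linear. Hence, for every $I$,
$$e_{t+1}=(1-a)e_t+m_{t+1},\qquad G_{t+1}=(1-\beta)G_t-\beta e_t,$$
where the $m_t$ are martingale differences.

The two evaluations in an update use different phases $\xi_1,\xi_2$, so their noises do not cancel. By Cauchy–Schwarz,
$$\mathbb Em_t^2\ge\frac1{K^2}\sum_k\frac{a^2\sigma_k^2/4+c_0^2L_k^2h^2/2}{b_k}\ge c\,v,\qquad v:=\frac{a^2\bar\sigma^2+\bar L^2h^2}{n}.$$

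**Step 3: accumulation.** Put $\beta_+=\max\{a,\beta\}$, $\beta_-=\min\{a,\beta\}$ and $J=\min\{1/\beta_-,\,T/8\}$. By (9), $J\ge1/\beta_+\ge1$.

The coefficient of $m_{t-j}$ in $G_t$ has magnitude
$$\beta\sum_{i<j}(1-\beta_+)^i(1-\beta_-)^{j-1-i}\ge\frac\beta{\beta_+}(1-\beta_-)^j\big(1-(1-\beta_+)^j\big).$$
Since $\beta_-<1/2$, this is at least $c\beta/\beta_+$ for every integer $j\in[J,2J]$. There are at least $J/2$ such integers, and they satisfy $t-j\ge2$ whenever $t\ge T/2$. Orthogonality of the martingale differences gives
$$\epsilon\ge\frac1T\sum_{t=1}^T\mathbb EG_t^2\ge c\,vJ\,\frac{\beta^2}{\beta_+^2}.$$

Combining this with (9) leaves three cases.

- If $a\ge\beta$, then $J=1/\beta$ and $\epsilon\ge c\beta\bar\sigma^2/n$. Hence $nT\ge c\bar\sigma^2L_K\Delta\,\epsilon^{-2}$.
- If $a<\beta$ and $J=1/a$, then $\epsilon\ge cv/a\ge c\bar\sigma\bar Lh/n$. Hence $nT\ge c\bar\sigma\bar L\Delta\,\epsilon^{-3/2}$.
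- If $a<\beta$ and $J=T/8$, then $\epsilon\ge c\bar L^2h^2T/n$. Hence $nT\ge c\bar L^2\Delta^2\epsilon^{-2}$.

For sufficiently small $\epsilon$, the second bound is the smallest of the three. This proves Theorem 3.3. ∎
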